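# Signing Heterogeneous Effects in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Kuersteiner, Santos and Willigrod (2024) show that Bartik instruments can weight heterogeneous effects negatively. We ask what any procedure can learn in their linear model, with independent observations, exogenous shares, no controls, and positive first stage coefficients. For shares that sum to one and shocks of a common sign, we obtain three results. (i) With continuously distributed first stage coefficients, some estimand always lies within the range of the effects if and only if the shares do not lie on an ellipsoid. (ii) For a fixed share distribution and under moment bounds, we derive the exact asymptotic power envelope for testing that no effect is positive against homogeneous Gaussian alternatives, and a test that attains it. Nontrivial power requires a first stage concentration parameter of order at least $\sqrt n$. (iii) For inference conditional on Gaussian shares with $p$ sectors and $p\le n\le p^2/\log^3p$, the required order is $\sqrt{np}$, up to logarithms.

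## 1 Introduction

A Bartik instrument combines local sector shares with aggregate sector shocks. Its validity may rest on the shares (Goldsmith-Pinkham et al., 2020) or on the shocks (Adão et al., 2019; Borusyak et al., 2022). Hahn, Kuersteiner, Santos and Willigrod (2024), henceforth HKSW, show that either argument can fail to give two stage least squares (TSLS) a causal interpretation when effects are heterogeneous. In particular, with rich first stage heterogeneity, negative weights can arise whenever shares sum to one. HKSW therefore emphasize the homogeneous model and its overidentification tests. They leave open whether another use of the shares could do better.

This paper gives bounds that apply to every procedure. We first characterize the designs in which some estimand always lies between the smallest and largest effect. When shares sum to one and shocks have a common sign, no instrument that is a function of the shares guarantees positive weights. An instrument that multiplies the treatment by a quadratic function of the shares does, unless the shares lie on an ellipsoid. On an ellipsoid no estimand works. For any first stage strength, we exhibit a homogeneous model with a positive effect whose data distribution is exactly that of a model in which every effect is negative. The example needs a sufficiently noisy outcome. No specification test can distinguish the two models.

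Our main result quantifies what can be learned off the ellipsoid. Let $F_n$ be the concentration parameter of the Bartik first stage. With homogeneous effects, $F_n\to\infty$ suffices to learn the sign of a fixed effect. Under the same adding up condition, a test that is valid under heterogeneity has trivial power against homogeneous Gaussian alternatives when $F_n=o(\sqrt n)$. At the boundary we obtain the power envelope in closed form. It depends on the shares through one number, which is zero on an ellipsoid. A single feasible test attains it.

Ellipsoids are not exceptional when sectors are numerous. Gaussian points in $\mathbb R^d$ lie on a centered ellipsoid with high probability until their number reaches about $d^2/4$ (de la Cerda et al., 2026; Koehler and Sohn, 2026; Misiakiewicz and Wen, 2026). For our problem, what matters is how thin the ellipsoid can be in the direction of the Bartik instrument. Studying this question yields the threshold $\sqrt{np}$, up to logarithms, for inference conditional on Gaussian shares.

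Earlier negative results concern particular classes of estimators; besides HKSW, see Blandhol et al. (2022), de Chaisemartin and Lei (2023), and Chow and Kasahara (2026). The closest result covering all procedures is that of Zhu (2021), who shows that defiers can conceal the sign of the effect when the instrument and treatment are binary. Masten (2018) and Hoderlein et al. (2017) study random coefficient systems with continuous instruments, and the idea that variation in reduced form slopes reveals the distribution of effects is due to that literature. Hermann and Holzmann (2023) give a rank condition on quadratic functions of the regressors for identifying random coefficient covariances. Our quadratic instrument resembles that of Lewbel (2012), who uses different assumptions to identify a constant effect. To our knowledge, the ellipsoid criterion, the envelope, and the many sector threshold are new.

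Section 2 treats identification, including a version for permuted shocks. Section 3 treats testing, and Section 4 concludes. Proofs are in the Appendix.

## 2 Identification

We use the heterogeneous effects model of HKSW with no controls other than a constant:
$$Y_i=X_i\beta_i+\varepsilon_i,\qquad X_i=z'\Lambda_iS_i+\eta_i,\qquad \Lambda_i=\mathrm{diag}(\lambda_{i1},\dots,\lambda_{ip}).\tag{1}$$
Here $S_i\in\mathbb R^p$ holds the shares, $z$ holds the shocks, and $Z_i=z'S_i$ is the Bartik instrument. A *structure* is a distribution for $\theta_i=(\beta_i,\Lambda_i,\varepsilon_i,\eta_i)$. It is *monotone* if all $\lambda_{ij}>0$ almost surely. We often omit the index $i$.

Fix a threshold $b$ and write $\tilde Y=Y-bX$. We compare structures in which $\beta\le b$ with the *benchmark*
$$X=\lambda_0(Z-EZ)+\sigma_1e_1,\qquad \tilde Y=(\beta_0-b)\lambda_0(Z-EZ)+\sigma_2e_2,\tag{2}$$
where $\lambda_0,\sigma_1,\sigma_2>0$, $\beta_0>b$, and $e=(e_1,e_2)'$ is independent of the shares and shocks. This is model (1) with $\beta_i=\beta_0$ and $\Lambda_i=\lambda_0I$ for everyone. Throughout, $\Omega$ is the $2\times2$ correlation matrix with off-diagonal entry $\varrho\in(-1,1)$.

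### 2.1 Exogenous Shares

We first hold the shocks fixed.

**Assumption 2.1.** (i) Equation (1) holds, $(\theta_i,S_i)$ are i.i.d., and $\theta_i$ is independent of $S_i$. (ii) $S$ is bounded, $\mathrm{Var}(Z)>0$, and $z_j\ne0$ for all $j$. (iii) $E[X^2+Y^2]<\infty$.

**Assumption 2.2.** There is $\iota\in\mathbb R^p$ such that $\iota'S$ is almost surely constant and $\iota_jz_j>0$ for all $j$.

Assumption 2.2 holds when shares sum to one and shocks have a common sign. It determines whether conventional instruments can work. An instrument $g(S)$ has estimand $E[\omega_g\beta]/E[\omega_g]$, where $\omega_g=\sum_j\lambda_jz_j\mathrm{Cov}(S_j,g(S))$.

**Proposition 2.1.** *Let Assumption 2.1 hold. If Assumption 2.2 fails, some linear $g$ has $\omega_g>0$ for all $\lambda\in(0,\infty)^p$. If it holds, then for every square integrable $g$ the weight $\omega_g$ either vanishes identically or takes both signs on $(0,\infty)^p$.*

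Under Assumption 2.2 we must therefore look beyond conditional means. We say that the shares *lie on an ellipsoid* if some strictly convex quadratic polynomial vanishes at $S$ almost surely. This holds, for instance, if the Herfindahl index $S'S$ is constant or if the support of $S$ is affinely independent.

**Proposition 2.2.** *Let Assumption 2.1 hold. The shares do not lie on an ellipsoid if and only if some quadratic polynomial $h=h(S)$ satisfies $E[h]=0$ and $E[hS]=0$, with $A=E[hSS']$ positive semidefinite and nonzero. For such an $h$,*
$$E[hXY]=E[\omega\beta],\qquad E[hX^2]=E[\omega],\qquad \omega=z'\Lambda A\Lambda z\ge0.\tag{3}$$
*If $(\lambda_1,\dots,\lambda_p)$ has a density, then $\omega>0$ almost surely.*

Thus the instrument $Xh(S)$ gives positive weights even though shares are correlated, and it does not need monotonicity.

**Remark 2.1.** Suppose the shares are exchangeable, sum to one, and have a nonconstant Herfindahl index. Then $h=S'S-E[S'S]$ works. Symmetry gives $E[hS]=0$ and $A=\mathrm{Var}(S'S)(I-\mathbf 1\mathbf 1'/p)/(p-1)$. Each unit is weighted by the variance of its responses $\lambda_jz_j$ across sectors. ∎

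The next result shows that on an ellipsoid the entire distribution of the data can be uninformative about the sign.

**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let the shares lie on an ellipsoid. Fix any $\lambda_0,\sigma_1,\epsilon>0$, $\varrho\in(-1,1)$, and $b<\beta_0$. Let $e\mid V\sim N(0,V\Omega)$, where $(V-1)/\epsilon$ is standard exponential. For all sufficiently large $\sigma_2$, the distribution of $(Y,X,S)$ in (2) is also generated by a monotone structure in which $\beta\le b$ almost surely and $(\lambda_1,\dots,\lambda_p)$ has a density.*

Taking $b<0<\beta_0$ reverses the sign of every effect. The first stage $R^2$ may be arbitrarily close to one, and the errors may be arbitrarily close to Gaussian. Some lower bound on $\sigma_2$ is necessary; see Remark 3.1.

These results give a complete classification. Fix $z$ and the distribution of $S$. Let $\mathcal M$ be the set of monotone structures satisfying Assumption 2.1 in which $(\lambda_1,\dots,\lambda_p)$ has a density and $\mathrm{Cov}(X,Z)\ne0$. Call a real functional of the distribution of $(Y,X,S)$ *causal* if it lies between $\operatorname{ess\,inf}\beta$ and $\operatorname{ess\,sup}\beta$ for every structure in $\mathcal M$.

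**Corollary 2.1.** *Under Assumption 2.1, a causal functional fails to exist if and only if Assumption 2.2 holds and the shares lie on an ellipsoid.*

**Remark 2.2.** Propositions 2.3 and 3.1 use Assumption 2.2 only to make the constructed structures monotone. If the signs of the $\lambda_j$ are unrestricted, it can be dropped. ∎

### 2.2 Permuted Shocks

HKSW also show that negatively correlated shocks produce negative TSLS weights under shock exogeneity. Randomly permuted shocks are a leading example. They have a constant sum and lie on a sphere, so for them the failure extends to all procedures.

**Corollary 2.2.** *Fix $S_1,\dots,S_n$ in the interior of the simplex, and let $z$ be a random permutation of a fixed nonconstant vector. Let (2) hold with i.i.d. errors and parameters as in Proposition 2.3. There is $\bar\sigma$, independent of $n$ and the shares, with the following property. For $\sigma_2\ge\bar\sigma$, the distribution of $(z,\{Y_i,X_i\}_{i\le n})$ is also generated by (1) with all $\lambda_{ij}>0$ and all $\beta_i\le b$. The $\theta_i$ are independent of each other and of $z$, with distributions that may depend on $S_i$.*

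## 3 Sign Tests

We return to exogenous shares and test whether $\beta\le b$ almost surely. Any lower confidence bound for a positively weighted average of effects yields such a test, whatever the weights. Our bounds therefore apply to all such confidence bounds.

Let $u_1=X-E[X\mid S]$ and $u_2=\tilde Y-E[\tilde Y\mid S]$.

**Assumption 3.1.** Conditionally on $S$, almost surely: (i) the mean of $X^8+\tilde Y^8$ is at most $K$; (ii) the covariance matrix of $(u_1,u_2,u_1^2,u_1u_2,u_2^2)$ has eigenvalues at least $1/K$.

Let $\mathcal H_0$ be the set of monotone structures that satisfy Assumption 3.1 and have $\beta\le b$ almost surely. A test has *asymptotic level* $\alpha\in(0,1/2)$ if $\limsup_n\sup_{\mathcal H_0}P(\text{reject})\le\alpha$.

The alternative is the *Gaussian benchmark*: model (2) with $e\sim N(0,\Omega)$, fixed $(\beta_0,\sigma_1,\sigma_2,\varrho)$, and $\lambda_0$ depending on $n$. We take $K$ large enough that $(X,\tilde Y)=(\sigma_1e_1,\sigma_2e_2)$ satisfies Assumption 3.1 strictly. Define
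$$F_n=\frac{n\lambda_0^2\mathrm{Var}(Z)}{\sigma_1^2},\qquad \Delta=\frac{(\beta_0-b)\sigma_1}{\sigma_2}.$$

### 3.1 The Bound

Let $\mathcal C$ be the cone of convex polynomials of degree at most two, and set
$$\kappa=\inf_{q\in\mathcal C}\frac{\big(E[(Z^2+q(S))^2]\big)^{1/2}}{\mathrm{Var}(Z)}.$$
If a strictly convex quadratic $f$ vanishes at $S$, then $q=Mf-Z^2$ is convex for large $M$, so $\kappa=0$. If $S$ has a density on its affine hull, then $\kappa>0$, since $Z^2+\mathcal C$ is closed in $L^2$ and excludes zero. Write $c_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold, with $z$ and the distribution of $S$ fixed. Suppose $F_n/\sqrt n\to\tau\in[0,\infty)$. Under the Gaussian benchmark, every test with asymptotic level $\alpha$ satisfies*
$$\limsup_{n\to\infty}P(\text{reject})\le\Phi\left(\frac{\sqrt2\,\kappa\,\Delta\,\tau}{1-\varrho}-c_{1-\alpha}\right).\tag{4}$$

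The bound covers procedures that know the share distribution, and procedures that begin with an overidentification test.

For a sense of scale, take $n=722$, the number of commuting zones in Autor et al. (2013). Consider the hypothetical values $F_n=10$, $\Delta=1$, $\varrho=0$, and $\alpha=0.05$. If $Z$ has kurtosis three, an affine choice of $q$ gives $\kappa\le\sqrt2$. The right side of (4), evaluated at $\tau=F_n/\sqrt n$, is then below $0.19$. The one-sided Anderson–Rubin test, which presumes homogeneity, has power of about $0.94$.

### 3.2 The Test

Under the null, a positive TSLS estimand for $\tilde Y$ can arise only if units respond in different directions, and this produces heteroskedasticity. Let $m_1(s)=E[X\mid S=s]$ and $m_2(s)=E[\tilde Y\mid S=s]$. Lemma A.4 shows that if $\beta\le b$, then for all $r_1,r_2>0$,
$$s\mapsto\mathrm{Var}(r_1X-r_2\tilde Y\mid S=s)-4r_1r_2m_1(s)m_2(s)\quad\text{belongs to }\mathcal C.\tag{5}$$
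We test (5) in the manner of Breusch and Pagan (1979), with an optimally chosen direction.

Let $\hat h$ be the shortest vector in the closure of $\{(Z_i^2+q(S_i))_{i\le n}:q\in\mathcal C\}$. Let $\Pi$ denote least squares projection on a constant and the shares. Let $\hat m_1,\hat m_2$ be the projections of $X$ and $\tilde Y$, with residuals $\hat u_1,\hat u_2$ and residual standard deviations $\hat\sigma_1,\hat\sigma_2$. With vectors multiplied entrywise, define $\hat D_i=\hat u_{1i}/\hat\sigma_1-\hat u_{2i}/\hat\sigma_2$ and
$$\hat\psi_i=\frac{4}{\hat\sigma_1\hat\sigma_2}\Big(\hat u_{1i}[\Pi(\hat h\hat m_2)]_i+\hat u_{2i}[\Pi(\hat h\hat m_1)]_i\Big)-\hat h_i\Big(\hat D_i^2-\frac1n\sum_j\hat D_j^2\Big),$$
$$T_n=\Big(\sum_i\hat\psi_i^2\Big)^{-1/2}\sum_i\hat h_i\Big(\frac{4\hat m_{1i}\hat m_{2i}}{\hat\sigma_1\hat\sigma_2}-\hat D_i^2\Big).$$

**Proposition 3.2.** *Let Assumption 2.1 hold, with $z$ and the distribution of $S$ fixed and $\kappa>0$. The test that rejects when $T_n>c_{1-\alpha}$ has asymptotic level $\alpha$. Under every Gaussian benchmark with $F_n/\sqrt n\to\tau<\infty$, its power converges to the right side of (4).*

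Under Assumption 2.2, the test is therefore asymptotically most powerful against all these alternatives at once. When $\kappa=0$ the bound equals $\alpha$ and is trivially attained.

### 3.3 Many Sectors

We now let $p$ grow and require validity conditional on the observed shares.

**Assumption 3.2.** (i) $S_i=\mu+L\xi_i$, where the $\xi_i$ are i.i.d. $N(0,I_{p-1})$, $\mathbf 1'\mu=1$, $\mathbf 1'L=0$, and $L$ has rank $p-1$. (ii) The shocks are positive and not all equal. (iii) $p\to\infty$ and $p\le n\le p^2/\log^3p$.

The scale of $L$ plays no role below. If $\mu>0$ and $L$ is small enough, all observed shares are positive with probability tending to one. Define $\mathcal H_0(\mathbf S)$ as $\mathcal H_0$, but with Assumption 3.1 imposed at the observed shares $\mathbf S=(S_1,\dots,S_n)$. The *conditional size* of a test is the supremum over $\mathcal H_0(\mathbf S)$ of its rejection probability given $\mathbf S$.

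**Proposition 3.3.** *Let Assumptions 2.1(i) and 3.2 hold, and consider power under the Gaussian benchmark.*

*(i) If $F_n=o(\sqrt{np}/\log^3n)$, every test with conditional size at most $\alpha+o(1)$ has power at most $\alpha+o(1)$.*

*(ii) If $F_n/(\sqrt{np}\log^2n)\to\infty$ and $F_n=O(n)$, there is a test, using $(\mu,L)$, whose conditional size tends to zero and whose power tends to one.*

Conditioning matters in part (i), because the least favorable structure is built from an ellipsoid through the realized shares.

## 4 Summary and Recommendations

We have bounded what any procedure can learn about the sign of heterogeneous effects in the model of HKSW. The results concern independent observations without controls, and the many sector result is limited to Gaussian shares. For designs satisfying Assumption 2.2, they suggest the following.

- Passing an overidentification test does not rule out a sign reversal, even with a strong first stage.
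- Using the shares separately, or recombining them, cannot guarantee positive weights. The instrument in (3) can, and its existence is a semidefinite feasibility problem.
- When claiming robustness to heterogeneity, compare first stage strength with $\sqrt n/\kappa$ rather than with a fixed number.

## Appendix

Let $d$ be the rank of $\Sigma=\mathrm{Var}(S)$. Write $S=s_0+L\xi$, where $\xi\in\mathbb R^d$ is any system of affine coordinates on the affine hull of the support. Let $v_t=(1,t)'$, and let $\mathbf e_1$ be the first unit vector. Model (1) implies
$$R:=(X/\sigma_1,\tilde Y/\sigma_2)'=v_B\,\pi'\xi+U,\tag{A.1}$$
where $B=(\beta-b)\sigma_1/\sigma_2$, $\pi=L'\Lambda z/\sigma_1$, and $(B,\pi,U)$ is independent of $\xi$. By Lemma A.1, constructing a monotone structure with $\beta\le b$ amounts to constructing a law for $(B,\pi,U)$ with $B\le0$.

### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* Assumption 2.2 says that $\mathrm{diag}(z)^{-1}\ker\Sigma$ contains a strictly positive vector. If it does not, Stiemke's lemma gives a nonzero nonnegative vector $\mathrm{diag}(z)\Sigma c$ in its orthogonal complement. Then $g=c'S$ works.

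If Assumption 2.2 holds, then $\sum_j(\iota_j/z_j)\,z_j\mathrm{Cov}(S_j,g)=0$ with every $\iota_j/z_j>0$. Hence the numbers $z_j\mathrm{Cov}(S_j,g)$ are all zero or include both signs. ∎

*Proof of Proposition 2.2.* The duality below is of the type used for ellipsoid fitting by Saunderson et al. (2012). Let $\mathcal A$ be the linear space of matrices $E[h\xi\xi']$, where $h$ ranges over quadratics orthogonal to $(1,\xi)$. For such $h$, we have $E[hSS']=LE[h\xi\xi']L'$.

The shares lie on an ellipsoid exactly when $\xi'Q\xi$ is almost surely affine in $\xi$ for some $Q\succ0$. In that case $\mathrm{tr}(QM)=0$ for all $M\in\mathcal A$, so $\mathcal A$ has no nonzero positive semidefinite member.

Conversely, suppose $\mathcal A$ misses the compact convex set $\{M\succeq0:\mathrm{tr}\,M=1\}$. Strict separation gives $Q\succ0$ orthogonal to $\mathcal A$. Let $h$ be the residual from projecting $\xi'Q\xi$ on $(1,\xi)$. Then $E[h^2]=\mathrm{tr}(QE[h\xi\xi'])=0$, so the shares lie on an ellipsoid.

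Given $\theta$, the variables $XY$ and $X^2$ differ from $\beta(z'\Lambda S)^2$ and $(z'\Lambda S)^2$ by affine functions of $S$. This proves (3). Finally, $\{\lambda:\omega=0\}$ is a proper subspace. ∎

The next proof uses the following notation. Let $\gamma=\frac12\sqrt{1-|\varrho|}$. Take independent $B\sim\mathrm{Unif}[-1,0]$, $G\sim N(0,I_d)$, $N\sim N(0,I_2)$, and $V\ge1$. Set
$$\pi=\gamma\sqrt V\,G,\qquad U=\sqrt V(\Omega-\gamma^2v_Bv_B')^{1/2}N.\tag{A.2}$$
The matrix under the root is positive definite. Let $\nu$ be the law of $(B,\pi,U)$.

For $a\in\mathbb R^2$, say that a signed measure on $(B,\pi,U)$ *generates* $P_a$ if, for every unit vector $\xi$, its image under (A.1) is the law of $a\xi_1+\sqrt V\Omega^{1/2}N$. Thus $\nu$ generates $P_0$. Lemma A.2 supplies signed reweightings $\ell_a$ of (A.2) that generate $P_a$. The task is to make such a measure nonnegative.

*Proof of Proposition 2.3.* Choose coordinates in which $|\xi|=1$ and $Z=z's_0+w\xi_1$ with $w\ge0$. Up to a constant that can be added to $U$, the benchmark is $P_a$ with
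$$a_1=\lambda_0w/\sigma_1,\qquad a_2=(\beta_0-b)\lambda_0w/\sigma_2.$$
Fix $\bar a\ge\max(1,a_1)$, take $\sigma_2$ large enough that $a_2\le1$, and put $x=24\bar a/\gamma$.

The vector $y=\sqrt V(G',N')'$ has density proportional to $g(|y|)$, where
$$g(r)=E\big[V^{-(d+2)/2}e^{-r^2/(2V)}\big].$$
By Lemma A.3, $\log g$ is Lipschitz on $\mathbb R$, with constant $C_g$ say. Completing the square and using $V\ge1$ gives
$$E\big[e^{x|y|/V}\mid B,y\big]\le e^{x^2/2}\,\frac{g(|y|-x)}{g(|y|)}\le e^{x^2/2+C_gx}.$$
The pair $(B,y)$ is a one-to-one function of $(B,\pi,U)$, and $|G_1|/\sqrt V\le|y|/V$. Let $\bar\ell_a=E[\ell_a\mid B,\pi,U]$. Lemma A.2(ii) now yields
$$|\bar\ell_a-\bar\ell_{(a_1,0)}|\le a_2\,e^{x^2+C_gx}.\tag{A.3}$$

Next, let $\nu_t$ be the law obtained from (A.2) by fixing $B=0$ and adding $t\mathbf e_1$ to $\pi$. It generates $P_{(t,0)}$. The Lipschitz bound implies $\nu_{a_1}\ge\delta\nu_0$ for $\delta=e^{-C_g\bar a/\gamma}$. Define
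$$\nu^*=(\nu_{a_1}-\delta\nu_0)+\big(\delta+\bar\ell_a-\bar\ell_{(a_1,0)}\big)\nu.$$
By (A.3), $\nu^*$ is nonnegative once $a_2\le\delta e^{-x^2-C_gx}$, which holds for large $\sigma_2$. It generates
$$P_{(a_1,0)}-\delta P_0+\delta P_0+P_a-P_{(a_1,0)}=P_a,$$
and so it has mass one. Under $\nu^*$, $B\le0$ and $\pi$ has a density. Lemma A.1 completes the proof. ∎

*Proof of Corollary 2.1.* Propositions 2.1 and 2.2 supply a causal functional unless both conditions hold. If both hold, Proposition 2.3 gives a structure in $\mathcal M$ with $\beta\le b$ that generates $P_a$.

Now modify (A.2) by fixing $B=a_2/a_1$, reducing $\gamma$ until $\Omega\succ\gamma^2v_Bv_B'$, and adding $a_1\mathbf e_1$ to $\pi$. This also generates $P_a$. By Lemma A.1, it comes from a structure in $\mathcal M$ with $\beta=\beta_0$. A causal functional would have to equal $\beta_0$ and be at most $b$. ∎

*Proof of Corollary 2.2.* Apply the construction in the proof of Proposition 2.3 to each unit, with the roles of $z$ and $S_i$ exchanged and $\iota=\mathbf 1$. Its threshold for $\sigma_2$ depends on the design only through $d$ and an upper bound on $w$. Here $w\le|z||S_i|\le|z|$, and $w=0$ causes no difficulty. The construction matches the law of $(Y_i,X_i)$ at every value of $z$. Conditional independence across units then matches the joint law. ∎

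**Lemma A.1.** *Under Assumption 2.2, every law of $(B,\pi,U)$ arises from a monotone structure. If $\pi$ has a density, $(\lambda_1,\dots,\lambda_p)$ can be chosen to have one.*

*Proof.* Note that $L'\iota=0$. Independently of $(B,\pi,U)$ and of each other, draw a standard Gaussian vector $\zeta$ on $\ker L'\cap\iota^\perp$ and a standard exponential variable $T$. Set
$$c=\sigma_1L(L'L)^{-1}\pi+\zeta,\qquad \Lambda z=c+\big(T+\max_j|c_j/\iota_j|\big)\iota.$$
Then $L'\Lambda z=\sigma_1\pi$. Also $\lambda_jz_j$ has the sign of $\iota_j$, so $\lambda_j>0$. Set $\beta=b+B\sigma_2/\sigma_1$, $\eta=\sigma_1U_1-z'\Lambda s_0$, and $\varepsilon=\sigma_2(U_2-BU_1)$. This gives (A.1).

If $\pi$ has a density, then $\pi$, $\zeta$, and the coefficient on $\iota$ have a joint density. The vector $\lambda$ is an invertible linear function of them. ∎

The next lemma uses Hermite expansions and moment matching, which are standard tools for lower bounds (see Cai and Low, 2011).

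**Lemma A.2.** *There are integrable variables $\ell_a$ such that weighting (A.2) by $\ell_a$ generates $P_a$. They satisfy the following bounds.*

*(i) If $V=1$ and $x=24\|a\|_\infty/\gamma$, then $|\ell_a-1|\le e^{x|G_1|+x^2/2}-1$ and $E(\ell_a-1)^2\le e^{x^2}-1$.*

*(ii) If $\bar a\ge\max(1,\|a\|_\infty)$ and $x=24\bar a/\gamma$, then $|\ell_a-\ell_{(a_1,0)}|\le|a_2|e^{x|G_1|/\sqrt V+x^2/2}$.*

*Proof.* The Legendre polynomials on $[-1,0]$ are $\mathsf P_l(t)=\sum_jc_{lj}t^j$, with $c_{lj}=\binom lj\binom{l+j}j$. They satisfy $|\mathsf P_l|\le1$, $E[\mathsf P_l(B)^2]=1/(2l+1)$, and $\sum_jc_{lj}\le\sum_j\binom lj2^{l+j}=6^l$.

Put $q_{kj}=\sum_{l\le k}(2l+1)c_{lj}\mathsf P_l$. For a polynomial $f$ of degree at most $k$, orthogonality shows that $E[q_{kj}(B)f(B)]$ is the coefficient of $t^j$ in $f$. Moreover, $\sum_j|q_{kj}|\le(k+1)^26^k\le24^k$. Hence $q_k^a=\sum_{j\le k}a_1^{k-j}a_2^jq_{kj}$ satisfies $q_0^a=1$ and
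$$E[q_k^a(B)(t'v_B)^k]=(t'a)^k\quad\text{for }t\in\mathbb R^2,\qquad |q_k^a|\le(24\|a\|_\infty)^k,\qquad |q_k^a-q_k^{(a_1,0)}|\le|a_2|(24\bar a)^k.$$

With $\mathrm{He}_k$ the probabilists' Hermite polynomials, define
$$\ell_a=\sum_{k\ge0}\frac{q_k^a(B)\,\mathrm{He}_k(G_1)}{k!\,(\gamma\sqrt V)^k}.$$
Their generating function gives $\sum_kx^k|\mathrm{He}_k(s)|/k!\le e^{x|s|+x^2/2}$ for $x\ge0$. This proves the pointwise bounds and justifies termwise integration. Orthogonality gives the second moment bound.

For $|\xi|=1$, we have $E[\mathrm{He}_k(G_1)e^{\mathrm isG'\xi}]=(\mathrm is\xi_1)^ke^{-s^2/2}$. Therefore
$$E\big[\ell_ae^{\mathrm it'R}\mid V\big]=e^{-Vt'\Omega t/2}\sum_k\frac{(\mathrm i\xi_1)^k}{k!}E[q_k^a(B)(t'v_B)^k]=e^{\mathrm i\xi_1t'a-Vt'\Omega t/2}.$$
Averaging over $V$ gives the characteristic function of $P_a$. ∎

**Lemma A.3.** *If $(V-1)/\epsilon$ is standard exponential, then $\log g$ is Lipschitz.*

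*Proof.* Since $g$ is even, take $r\ge0$. Let $M=2+2/\epsilon$. Splitting according to whether $r/V\le M$ gives
$$|g'(r)|\le Mg(r)+re^{-Mr/2}\,1\{r>M\}.$$
For $r\ge1$, restricting to $V\in[r,r+1]$ gives $g(r)\ge c(r+1)^{-(d+2)/2}e^{-r/2-r/\epsilon}$ for some $c>0$. Hence $|g'|/g$ is bounded. ∎

### A.2 Proofs for Sections 3.1 and 3.2

*Proof of Proposition 3.1.* Choose coordinates with $\xi_1=(Z-EZ)/\mathrm{Var}(Z)^{1/2}$, and let $\rho_n=\sqrt{F_n/n}$. The benchmark is $R=\rho_nv_\Delta\xi_1+e$. Fix $\delta\in(0,1)$ and a function
$$f(\xi)=\xi_1^2+|H(\xi-\xi^*)|^2-c^*,$$
where $H$ is invertible. Strictly convex quadratics are dense in $\mathcal C$, so the infimum of $(Ef^2)^{1/2}$ over $(H,\xi^*,c^*)$ is $\kappa$.

*Step 1: a null structure.* Define $(B,\pi,U^*)$ as a mixture of two components.

- With probability $1-\delta$, draw $\zeta$ equal to $(1+\delta)\Delta$ with probability $1/(1+\Delta)$ and to $-(1+\delta)$ otherwise. Then $\zeta$ has mean zero and variance $(1+\delta)^2\Delta$. The coordinates of $x=v_\Delta+\zeta v_{-1}$ have strictly opposite signs. Set $B=x_2/x_1$, $\pi=x_1\mathbf e_1/(1-\delta)$, and $U^*=0$.
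- With probability $\delta$, set $B=-1$, $\pi=\sqrt{\Delta/\delta}\,H'\varsigma$, and $U^*=-v_{-1}\pi'\xi^*$, where $\varsigma$ is a vector of independent symmetric signs.

Let $J=v_B\pi'\xi+U^*-v_\Delta\xi_1$ and $C^*=\Delta c^*v_{-1}v_{-1}'$. Then $J$ is bounded and $E[J\mid\xi]=0$. Direct calculation gives, uniformly on the support as $\delta\to0$,
$$\Gamma(\xi):=E[JJ'\mid\xi]-C^*=\Delta f(\xi)v_{-1}v_{-1}'+O(\delta).\tag{A.4}$$
Consider the structure
$$R=\rho_n(v_B\pi'\xi+U^*)+e^*,\qquad e^*\sim N(0,\Omega-\rho_n^2C^*)\text{ independently}.$$
It has $B<0$, and its conditional moments converge uniformly to those of $N(0,\Omega)$. By Lemma A.1, it arises from a member of $\mathcal H_0$ for large $n$.

*Step 2: the likelihood ratio.* We expand in the scale of heterogeneity, as in Chesher (1984). Let $\varphi_\Omega$ be the $N(0,\Omega)$ density and write $e=R-\rho_nv_\Delta\xi_1$. For one observation, the likelihood ratio of this structure to the benchmark is
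$$\frac{E_J[\varphi_{\Omega-\rho_n^2C^*}(e-\rho_nJ)]}{\varphi_\Omega(e)}=1+\rho_n^2\chi+O_{L^2}(\rho_n^3),\qquad \chi=\tfrac12\mathrm{tr}\big\{\Gamma(\xi)(\Omega^{-1}ee'\Omega^{-1}-\Omega^{-1})\big\}.$$
Here $E_J$ integrates over $J$ given $\xi$. The linear term vanishes because $E[J\mid\xi]=0$. The remainder bound holds because, for any $c>0$ and small $\rho_n$, the third derivative in $\rho_n$ is at most a constant times $\exp(c|e|^2)$.

Thus $\sqrt n$ times the centered ratio converges in $L^2$ to $\tau\chi$. Under the benchmark, the sample log likelihood ratio therefore converges in distribution to $N(-\tau^2I/2,\tau^2I)$, where $I=E\chi^2$. Since $v_{-1}'\Omega^{-1}v_{-1}=2/(1-\varrho)$, equation (A.4) gives
$$I=\tfrac12E\,\mathrm{tr}\{(\Omega^{-1}\Gamma)^2\}=\frac{2\Delta^2Ef^2}{(1-\varrho)^2}+O(\delta).$$
By the Neyman–Pearson lemma and Le Cam's third lemma, limiting power is at most $\Phi(\tau\sqrt I-c_{1-\alpha})$. Let $\delta\to0$, and then let $Ef^2\to\kappa^2$. ∎

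*Proof of Proposition 3.2.* Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

*Step 1: the direction.* The first order conditions for projection on a cone give
$$\langle\hat h,q\rangle_n\ge0\quad\text{for all }q\in\mathcal C,\qquad \langle\hat h,Z^2\rangle_n=\|\hat h\|_n^2.\tag{A.5}$$
In particular, $\hat h$ is orthogonal to affine functions.

Quadratic functions on the support of $S$ form a finite dimensional space. On that space, the ratio of the empirical norm to the population norm converges uniformly to one almost surely. Hence $\|\hat h\|_n\to\kappa\mathrm{Var}(Z)>0$, and equivalence of norms gives $\max_i|\hat h_i|=O(1)$. We condition on a share sequence with these properties.

*Step 2: linearization.* Take any sequence of structures satisfying Assumption 3.1. For $r\in(0,\infty)^2$, let $D_i(r)=r_1u_{1i}-r_2u_{2i}$, and define
$$N_n(r)=\big\langle\hat h,\;4r_1r_2\hat m_1\hat m_2-(r_1\hat u_1-r_2\hat u_2)^2\big\rangle_n,\qquad \bar N_n(r)=\big\langle\hat h,\;4r_1r_2m_1m_2-E[D(r)^2\mid S]\big\rangle_n.$$
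Each $\hat m_k-m_k=\Pi u_k$ is affine in $\xi$, with coefficients $O_P(n^{-1/2})$. The averages of $\hat h_iu_{ki}(1,\xi_i')$ are also $O_P(n^{-1/2})$. Expanding the products and using the symmetry of $\Pi$ gives, for bounded nonrandom $r$,
$$\sqrt n\{N_n(r)-\bar N_n(r)\}=\frac1{\sqrt n}\sum_i(\psi_i-E\psi_i)+O_P(n^{-1/2}),\tag{A.6}$$
where
$$\psi_i=4r_1r_2\big(u_{1i}[\Pi(\hat hm_2)]_i+u_{2i}[\Pi(\hat hm_1)]_i\big)-\hat h_i\Big(D_i(r)^2-\frac1n\sum_jED_j(r)^2\Big).$$

Take $r_k=(n^{-1}\sum_iEu_{ki}^2)^{-1/2}$, which is bounded away from zero and infinity. Then $\hat r_k=1/\hat\sigma_k$ satisfies $\hat r-r=o_P(1)$. The left side of (A.6) is a quadratic form in $r$ with $O_P(1)$ coefficients, so evaluating it at $\hat r$ changes it by $o_P(1)$.

Assumption 3.1 bounds $E\psi_i^4$ uniformly and gives $\mathrm{Var}(\psi_i)\ge c\hat h_i^2$ for some $c>0$. Hence $s_n^2=n^{-1}\sum_i\mathrm{Var}(\psi_i)$ is bounded away from zero. Lyapunov's theorem yields
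$$\sqrt n\{N_n(\hat r)-\bar N_n(\hat r)\}/s_n\to_dN(0,1).$$
Also $\|\hat\psi-\psi\|_n=o_P(1)$, so
$$\|\hat\psi\|_n^2=n^{-1}\sum_iE\psi_i^2+o_P(1)\ge s_n^2+o_P(1).$$

*Step 3: level.* Under the null, (5) and (A.5) give $\bar N_n(r)\le0$ for every positive $r$, including $\hat r$. Since $T_n=\sqrt nN_n(\hat r)/\|\hat\psi\|_n$ and $c_{1-\alpha}>0$, the conditional rejection probability has limit superior at most $\alpha$. Fatou's lemma removes the conditioning. The sequence of structures was arbitrary, so the bound is uniform.

*Step 4: power.* Under the benchmark, conditional variances are constant. By (A.5),
$$\sqrt n\bar N_n(\hat r)=4\sqrt n\,\hat r_1\hat r_2(\beta_0-b)\lambda_0^2\|\hat h\|_n^2\to_P4\Delta\tau\kappa^2\mathrm{Var}(Z).$$
The functions $m_1,m_2$ tend to zero, and $D_i(r)\sim N(0,2(1-\varrho))$. Hence both $s_n$ and $\|\hat\psi\|_n$ converge to $2\sqrt2(1-\varrho)\kappa\mathrm{Var}(Z)$. It follows that $T_n\to_dN(\sqrt2\kappa\Delta\tau/(1-\varrho),1)$. ∎

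**Lemma A.4.** *Under Assumption 2.1, $\beta\le b$ almost surely implies (5).*

*Proof.* The function in (5) is quadratic on the affine hull of the shares. For a direction $t$ in that hull, put $W_1=r_1z'\Lambda t$ and $W_2=r_2(\beta-b)z'\Lambda t$. Then $W_1W_2\le0$. Half the second derivative in direction $t$ equals
$$\mathrm{Var}(W_1-W_2)-4E[W_1]E[W_2]=\mathrm{Var}(W_1+W_2)-4E[W_1W_2]\ge0.\qquad∎$$

**Remark 3.1.** Suppose a structure with $\beta\le b$ generates the benchmark, and take $t$ to be the difference of two support points. Then $\mathrm{Var}(W_1-W_2)\le4\mathrm{Var}(e_1-e_2)$ for $r_k=1/\sigma_k$. The last display forces
$$\sigma_1\sigma_2\mathrm{Var}(e_1-e_2)\ge(\beta_0-b)\lambda_0^2(z't)^2.$$
Thus Proposition 2.3 cannot hold for all $\sigma_2$. ∎

### A.3 Proofs for Section 3.3

We use two published results. First, let $M_i$ be independent random symmetric matrices of order at most $n$. Symmetrization and the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1) give
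$$E\Big\|\sum_i(M_i-EM_i)\Big\|\le C\sqrt{\log n}\;E\Big\|\sum_iM_i^2\Big\|^{1/2}.\tag{A.7}$$
Second, let $\omega_1,\dots,\omega_n$ be independent and uniform on the unit sphere of $\mathbb R^k$, and set $\Theta_{ij}=(\omega_i'\omega_j)^2$. If $n,k\to\infty$ and $n=o(k^2)$, then $\|\Theta-E\Theta\|\to_P0$ (Bandeira et al., 2024, Lemma 2.1). Since $E\Theta\succeq(1-1/k)I$, we have $\|\Theta^{-1}\|\le2$ with probability tending to one.

Rotate coordinates so that $x_i:=\xi_{i1}=(Z_i-EZ)/\mathrm{Var}(Z)^{1/2}$.

*Proof of Proposition 3.3(i).*

*Step 1: a thin ellipsoid.* We adapt the identity perturbation construction used by Bandeira et al. (2024). Write the remaining $k=p-2$ coordinates of $\xi_i$ as $r_i\omega_i$, where $r_i^2\sim\chi_k^2$. Put
$$\epsilon_n=\frac{\sqrt{p/n}}{\log^2n},\qquad y_i=\frac{k(1-\epsilon_nx_i^2)}{r_i^2},\qquad \bar y=Ey_i\to1.$$
The $y_i$ are i.i.d. and independent of the $\omega_j$. Define
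$$Q=\bar yI+\sum_i(y_i-\bar y)Q_i,\qquad Q_i=\sum_j(\Theta^{-1})_{ij}\omega_j\omega_j'.$$
Since $\omega_l'Q_i\omega_l=1\{i=l\}$, every observation satisfies
$$\epsilon_nx_i^2+(r_i\omega_i)'Q(r_i\omega_i)/k=1.\tag{A.8}$$

We show that $Q\succ0$ with probability tending to one. For any vector $t$, we have $\sum_i|Q_it|^2\le\|\Theta^{-1}\|^2\sum_j(\omega_j't)^2$. The standard norm bound for Gaussian matrices then gives $\|\sum_iQ_i^2\|=O_P(n/p)$.

For $q=\log n$, Hölder's inequality and chi-squared moment bounds give
$$\|y_1-1\|_{L^q}\le\|r_1^{-2}\|_{L^{2q}}\big(\|k-r_1^2\|_{L^{2q}}+k\epsilon_n\|x_1^2\|_{L^{2q}}\big)\le C\big(\sqrt{q/k}+\epsilon_nq\big).$$
Because $n^{1/q}$ is constant, $E\max_i|y_i-\bar y|$ has the same order. Applying (A.7) conditionally on the $\omega_j$,
$$\|Q-\bar yI\|=O_P\Big(\frac{\sqrt n\log n}{p}+\epsilon_n\sqrt{n/p}\,\log^{3/2}n\Big)=o_P(1).$$

*Step 2: a nearby null structure.* When $Q\succ0$, a linear change of coordinates maps (A.8) to the unit sphere, with first coordinate $\sqrt{\epsilon_n}x_i$. At the observed shares, the benchmark is then $P_a$ with $V=1$ and $a=\{F_n/(n\epsilon_n)\}^{1/2}v_\Delta$. By hypothesis, $x=24\|a\|_\infty/\gamma$ satisfies $x^2=o(1/\log n)$.

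Let $\ell_a^+$ and $\ell_a^-$ be the positive and negative parts of $\ell_a$. For $x\le1/2$, Lemma A.2(i) shows that $\ell_a>0$ when $|G_1|\le1/(2x)$, since $e^{5/8}<2$. The Cauchy–Schwarz inequality gives
$$E\ell_a^-\le(e^{x^2}-1)^{1/2}\big(2e^{-1/(8x^2)}\big)^{1/2}\le e^{-1/(16x^2)}.$$
Weight (A.2) by the probability density $\ell_a^+/E\ell_a^+$. Since $E\ell_a=1$, this density differs from $\ell_a$ by at most $2E\ell_a^-$ in $L^1$. The resulting conditional law of the sample is therefore within $ne^{-1/(16x^2)}=o(1)$ of the benchmark in total variation.

The density also tends to one in $L^2$, uniformly in the dimension. Hence the conditional moments of $R$ converge to those of $N(0,\Omega)$, uniformly on the sphere. By Lemma A.1, this law arises from a member of $\mathcal H_0(\mathbf S)$ for large $n$. Conditional power thus exceeds conditional size by at most $o(1)$, on an event whose probability tends to one. ∎

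*Proof of Proposition 3.3(ii).* Put $t_n=\sqrt{p/n}\log^2n$, so that $t_n=o(F_n/n)$ and $t_n\to0$. Let $\bar\xi_i=(\xi_i',1)'$, $h_i=x_i^2-1+t_n$, and $M=n^{-1}\sum_ih_i\bar\xi_i\bar\xi_i'$. Then $EM=2\mathbf e_1\mathbf e_1'+t_nI$. By (A.7) and Hölder's inequality,
$$E\|M-EM\|\le\frac{C\sqrt{\log n}}{n}E\Big[\max_i|h_i|\max_i|\bar\xi_i|\,\Big\|\sum_i\bar\xi_i\bar\xi_i'\Big\|^{1/2}\Big]\le C'\sqrt{p/n}\log^{3/2}n=o(t_n).$$
Hence, with probability tending to one,
$$2\mathbf e_1\mathbf e_1'\preceq M\preceq2\mathbf e_1\mathbf e_1'+2t_nI,\qquad \frac1n\sum_i\bar\xi_i\bar\xi_i'\succeq\frac I2,\qquad \frac1n\sum_ih_i^2\le3.\tag{A.9}$$
Let $\hat c$ be the coefficient on $x_i$ in the regression of $X_i+\tilde Y_i$ on $\bar\xi_i$. Reject when (A.9) holds and
$$\hat T:=2\hat c^2-\frac1n\sum_ih_i(X_i-\tilde Y_i)^2>t_n.$$

Let $W_1$ and $W_2$ be a unit's slopes on $x$ in the equations for $X$ and $\tilde Y$. Write $X-\tilde Y=\vartheta'\bar\xi$, so that $\vartheta_1=W_1-W_2$. Under (A.9) and a fixed bound on conditional fourth moments, $\hat c$ has variance $O(1/n)$ and bounded mean $E[W_1+W_2]$. Chebyshev's inequality then gives, uniformly,
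$$\hat T=2(E[W_1+W_2])^2-E[\vartheta'M\vartheta]+O_P(n^{-1/2}).$$

Under the null $W_1W_2\le0$, so
$$E[\vartheta'M\vartheta]\ge2E(W_1-W_2)^2\ge2(E[W_1+W_2])^2.$$
Since $\sqrt n\,t_n\to\infty$, the conditional size tends to zero.

Under the benchmark, the slopes are constant and $E|\vartheta|^2=O(1)$. The same expansion holds, because the errors are Gaussian and $n^{-1}\sum_ih_i^2(1+x_i^4)=O_P(1)$. By (A.9), $\hat T\ge8W_1W_2-O_P(t_n)$. Finally, $W_1W_2=(\beta_0-b)\sigma_1^2F_n/n$ is of larger order than $t_n$, so power tends to one. ∎
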